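\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\VPM}{\operatorname{VPM}^\circ}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dairm}{d_{\mathrm{AIRM}}}
\newcommand{\dairmr}{d^{||}_{\mathrm{AIRM}}}
\newcommand{\dairmp}{d^{\rightarrow}_{\mathrm{AIRM}}}
\newcommand{\dpsi}{d_{\Psi}}

\title{Dimension-free distance inequalities on James' symmetric positive-definite matrix bicone}
\author{Claude}
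\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
James' bicone $\{0\prec X\prec I\}$ is a bounded model of the cone of $n\times n$ symmetric positive-definite matrices. Karwowski and Nielsen compared its Hilbert distance with the affine-invariant distances and with the Riemannian distance $\dpsi$ of the barrier $-\log\det X-\log\det(I-X)$. Their inequalities determine $\dpsi$ up to a factor $\sqrt{2n}$. In this work, we remove the dimension from the comparison. We prove that $\delta\le\dpsi\le2\delta$, where $\delta$ is the Euclidean norm of the vector of logarithmic generalized eigenvalues whose range is the Hilbert distance. At large distances the optimal factor is exactly $\sqrt2$, for every $n$. The proof constructs one curve which is nearly shortest for all unitarily invariant norms at once, whereas line segments can lose a factor of order $\sqrt{\log n}$. We also obtain a converse to the bound of the Hilbert distance by the pushed-forward affine-invariant distance, valid once a single bounded step is allowed, and a factor-two formula for the barrier distance of the spectral-norm ball.
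\end{abstract}

\section{Introduction}

We write $\Sym(n)$ for the real symmetric $n\times n$ matrices, $\PD(n)$ for the cone of symmetric positive-definite (SPD) matrices, and $\preceq$ for the Loewner order. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. For a real number $x$ we put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Scalar functions act on vectors entrywise and on symmetric matrices through their eigenvalues, and $x^\downarrow$ is the nonincreasing rearrangement of a vector $x$.

Our goal is to compare the distances of James' bicone with constants that do not depend on $n$. We recall the Riemannian background in \S\ref{sec:background} and the known inequalities in \S\ref{sec:bicone}, and we state the results in \S\ref{sec:contrib}. Appendix~\ref{sec:notations} lists the notations.

\subsection{Riemannian geometry: The SPD cone and barrier metrics}\label{sec:background}

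The Hessian of $-\log\det$ on $\PD(n)$ is the affine-invariant Riemannian metric (AIRM), with norm $\|P^{-1/2}VP^{-1/2}\|_F$ at $P$. If $\Gamma=\log(P^{-1/2}QP^{-1/2})$, the geodesic from $P$ to $Q$ is $P^{1/2}e^{t\Gamma}P^{1/2}$, and $\dairm(P,Q)=\|\Gamma\|_F$. Bhatia~\cite{Bhatia03} showed that the same curve is shortest when any unitarily invariant norm replaces the Frobenius norm.

On an affine slice of the cone, $-\log\det$ restricts to a self-concordant barrier, whose Riemannian distance is much harder to evaluate. Nesterov and Todd~\cite{NT} related such distances to the efficiency of interior-point methods and computed the geodesics of several simple sets. Nesterov and Nemirovski~\cite{NN} compared them with lengths of primal central paths, up to a factor growing with the barrier parameter. The AIRM distance of the ambient cone is always a lower bound. Calvo and Oller~\cite{CO} used an embedding bound of this kind for the Fisher--Rao distance between Gaussians; see also~\cite{Nielsen24}. The difficulty is to find a matching curve inside the slice.

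\subsection{Distances on James' bicone}\label{sec:bicone}

The map $\iota(P)=P(I+P)^{-1}$ of James~\cite{James} identifies $\PD(n)$ with the variance-precision manifold
\[
\VPM(n)=\{X\in\Sym(n):0\prec X\prec I\}.
\]
Put $\bar X=I-X$ and $\hat X=X\oplus\bar X$. The hat embedding $X\mapsto\hat X$ realizes the bicone as an affine slice of $\PD(2n)$, with barrier $\Psi(X)=-\log\det X-\log\det\bar X$. We denote by $\dpsi$ the Riemannian distance of $\nabla^2\Psi$.

\begin{definition}[Log-spectra]
For $X,Y\in\VPM(n)$, let
\[
L(X,Y)=\log\big(\hat X^{-1/2}\hat Y\hat X^{-1/2}\big)=L_1\oplus L_2 .
\]
The log-spectrum of the pair is $\mu=\mu(X,Y)=(\alpha,\beta)\in\bbR^{2n}$, where $\alpha$ and $\beta$ list the eigenvalues of $L_1$ and $L_2$ in nonincreasing order. We set
\[
\delta(X,Y)=\|\mu\|_2=\sqrt{\dairm(X,Y)^2+\dairm(I-X,I-Y)^2}.
\]
We also let $\xi\in\bbR^n$ list the logarithms of the eigenvalues of $P^{-1}Q$, where $X=\iota(P)$ and $Y=\iota(Q)$.
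\end{definition}

Note that $\mu(Y,X)$ is a permutation of $-\mu(X,Y)$. The Hilbert distance of the bicone, computed in~\cite{KN25}, and the restricted and pushed-forward AIRM distances are
\[
\dH=\max_i\mu_i-\min_i\mu_i,\qquad \dairmr=\|\alpha\|_2,\qquad \dairmp=\|\xi\|_2 .
\]
The closest earlier work is that of Karwowski and Nielsen~\cite[Section 4]{KN26}, who proved
\begin{equation}\label{eq:KN}
\frac1{\sqrt n}\,\dairmr\le\dH\le\sqrt2\,\dairmp,
\qquad\qquad
\frac1{\sqrt2}\,\dH\le\dpsi\le\sqrt n\,\dH .
\end{equation}
Their proof passes through the chain
\begin{equation}\label{eq:chain}
\frac1{\sqrt2}\,\dH\le\delta\le\dpsi\le\dairmp .
\end{equation}
They also showed that the ratios $\dH/\dairmr$ and, for $n\ge2$, $\dairmp/\dH$ are unbounded.

These results give $\delta\le\dpsi\le\sqrt{2n}\,\delta$. The constants in~\eqref{eq:KN} are optimal, so a better estimate of $\dpsi$ has to use more of $\mu$ than its range.

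\subsection{Contributions and paper outline}\label{sec:contrib}

Our results are the following.
\begin{itemize}
\item We replace the factor $\sqrt{2n}$ by an absolute constant (Theorem~\ref{thm:main}): in every dimension,
\[
\delta\le\dpsi\le2\,\delta .
\]
The same holds for every unitarily invariant norm, with the constant $6$.

\item We prove that $\dpsi\le\|\mu_+\|_2+\|\mu_-\|_2+60\,\|\min(|\mu|,1)\|_2$, and deduce that the optimal factor at large distances is $\sqrt2$ (Theorem~\ref{thm:sharp}).

\item We obtain a form of~\eqref{eq:KN} in which $n$ does not appear (Corollary~\ref{cor:spread}). Line segments, which are Hilbert geodesics, cannot give it: in the worst case they are too long by a factor of order $\sqrt{\log n}$ (Proposition~\ref{prop:segments}).

\item We find the best upper bound on $\dH$ for each prescribed $\xi$ (Proposition~\ref{prop:kyfan}). We also show that the missing reverse inequality holds once a single step of bounded Hilbert length is allowed (Theorem~\ref{thm:converse}).
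\end{itemize}

The idea is that a direction in which $\hat Y$ is much larger than $\hat X$ is almost tangent to the slice at $\hat X$. Large positive entries of $\mu$ can therefore be reduced by moving $X$, and large negative entries by moving $Y$, at almost the ambient cost. Once all entries are bounded, a line segment is efficient.

Section~\ref{sec:finsler} sets up the Finsler structures and treats short segments. Section~\ref{sec:flow} constructs the motion of the two endpoints. Section~\ref{sec:compare} proves the inequalities, and Section~\ref{sec:concl} discusses them.

\section{Log-spectrum and Finsler structures}\label{sec:finsler}

\subsection{Preliminaries}

Throughout, $\Phi$ is a \emph{symmetric norm} on $\bbR^{2n}$, that is, a norm invariant under permutations and sign changes of the coordinates. Shorter vectors are padded with zeros. For a matrix $S$ with at most $2n$ rows and columns, $\Phi(S)$ is the norm of its vector of singular values. We use the following standard facts~\cite[Chapter IV]{BhatiaMA}.
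\begin{itemize}
\item[(N1)] If $|x|\le|y|$ entrywise, then $\Phi(x)\le\Phi(y)$.
\item[(N2)] $\Phi$ is a norm on matrices, and $\Phi(ASB)\le\|A\|_{op}\,\Phi(S)\,\|B\|_{op}$.
\item[(N3)] Passing to the diagonal or block-diagonal part of a matrix, in any orthonormal basis, does not increase $\Phi$.
\end{itemize}

\begin{lemma}[Signs of the log-spectrum]\label{lem:signs}
The vector $\mu(X,Y)$ has exactly $r$ positive and $r$ negative entries, where $r=\rank(Y-X)\le n$.
\end{lemma}
\begin{proof}
The matrix $e^{L(X,Y)}-I$ is congruent to $(Y-X)\oplus(X-Y)$. Apply Sylvester's law of inertia.
\end{proof}

\subsection{Finsler norms}

\begin{definition}[Barrier and pushed-forward Finsler distances]
For $X\in\VPM(n)$ and $V\in\Sym(n)$, let
\[
T_X(V)=\hat X^{-1/2}\big(V\oplus(-V)\big)\hat X^{-1/2},\qquad
W_X(V)=(X\bar X)^{-1/2}\,V\,(X\bar X)^{-1/2}.
\]
We denote by $d_\Phi$ and $d_\Phi^\to$ the infima of the lengths of piecewise $C^1$ curves for the norms $\Phi(T_X(V))$ and $\Phi(W_X(V))$ respectively. Length for the first norm is called $\Phi$-length.
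\end{definition}

We have $\nabla^2\Psi(X)[V,V]=\|T_X(V)\|_F^2$. Moreover, the differential of $X\mapsto P=\iota^{-1}(X)=\bar X^{-1}-I$ sends $V$ to $\dot P=\bar X^{-1}V\bar X^{-1}$, and $P^{-1/2}\dot PP^{-1/2}=W_X(V)$. Thus the Euclidean norm $\Phi=\|\cdot\|_2$ gives $d_\Phi=\dpsi$ and $d^\to_\Phi=\dairmp$.

To relate the two norms, we use the block columns of the usual orthogonal dilation of $X^{1/2}$:
\begin{equation}\label{eq:JK}
K=\begin{bmatrix}X^{1/2}\\ \bar X^{1/2}\end{bmatrix},\qquad
J=\begin{bmatrix}\bar X^{1/2}\\ -X^{1/2}\end{bmatrix},\qquad
K^\top K=J^\top J=I_n,\qquad KK^\top+JJ^\top=I_{2n}.
\end{equation}
Let $\Sigma=I_n\oplus(-I_n)$, and let $\bd$ denote the block-diagonal part for $\bbR^{2n}=\bbR^n\oplus\bbR^n$. For the Euclidean norm, the inequalities of the next lemma are in~\cite{KN26}.

\begin{lemma}[Dilation formula]\label{lem:dilation}
We have $T_X(V)=\Sigma\,\bd\big(JW_X(V)J^\top\big)$. Consequently,
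\[
\Phi(T_X(V))\le\Phi(W_X(V))\qquad\text{and}\qquad d_\Phi\le d^\to_\Phi\le\Phi(\xi).
\]
\end{lemma}
\begin{proof}
With $W=W_X(V)$, both sides of the identity equal $\bar X^{1/2}W\bar X^{1/2}\oplus(-X^{1/2}WX^{1/2})$. The inequality between the norms follows from (N2) and (N3), and gives $d_\Phi\le d_\Phi^\to$. Along the AIRM geodesic $P_t$, $0\le t\le1$, the matrix $P_t^{-1}\dot P_t$ has spectrum $\xi$. Hence $\iota(P_t)$ has length $\Phi(\xi)$ for the second norm.
\end{proof}

\subsection{First variation of the log-spectrum}

Call an orthonormal basis of $\bbR^n\oplus\bbR^n$ \emph{split} if each of its vectors lies in one of the two summands.

\begin{lemma}[First variation]\label{lem:variation}
Let $X(t),Y(t)$ be $C^1$ curves in $\VPM(n)$. Then $\mu(X(t),Y(t))$ is locally Lipschitz. At every $t$ it has the right derivative
\[
\dot\mu_i=f_i^\top T_Y(\dot Y)f_i-e_i^\top T_X(\dot X)e_i ,
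\]
for some split bases $(e_i)$, $(f_i)$ with $L(X,Y)e_i=\mu_ie_i$ and $L(Y,X)f_i=-\mu_if_i$.
\end{lemma}
\begin{proof}
We use first-order perturbation theory~\cite[Chapter II, \S5 and \S6]{Kato}. The ordered eigenvalues of a $C^1$ family $S(t)$ of symmetric matrices are locally Lipschitz, and their right derivatives are the eigenvalues of the compressions of $\dot S$ to the eigenspaces of $S$. So at each time there is an orthonormal eigenbasis $(e_i)$ with $\dot\lambda_i=e_i^\top\dot Se_i$.

Let $(A,B)$ be either $(X,Y)$ or $(\bar X,\bar Y)$, and apply this to $S=CBC$ with $C=A^{-1/2}$. The vector $v_i=Ce_i$ satisfies $Bv_i=\lambda_iAv_i$. Differentiating $CAC=I$ gives $2e_i^\top\dot CAv_i=-v_i^\top\dot Av_i$. Hence
\[
\dot\lambda_i=v_i^\top\dot Bv_i+2e_i^\top\dot CBv_i=v_i^\top\dot Bv_i-\lambda_i\,v_i^\top\dot Av_i .
\]
The vectors $f_i=\lambda_i^{-1/2}B^{1/2}v_i$ are orthonormal eigenvectors of $B^{-1/2}AB^{-1/2}$ with eigenvalues $1/\lambda_i$, and
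\[
\dot\lambda_i/\lambda_i=f_i^\top B^{-1/2}\dot BB^{-1/2}f_i-e_i^\top A^{-1/2}\dot AA^{-1/2}e_i .
\]
The two choices of $(A,B)$ give the two halves of $\mu$.
\end{proof}

\begin{corollary}[The log-spectrum is $1$-Lipschitz]\label{cor:lip}
For all $X,Y,X',Y'\in\VPM(n)$,
\[
\Phi\big(\mu(X,Y)-\mu(X',Y')\big)\le d_\Phi(X,X')+d_\Phi(Y,Y').
\]
In particular $\Phi(\mu)\le d_\Phi$, and $d_\Phi$-bounded sets are relatively compact in $\VPM(n)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:variation} and (N3) give $\Phi(\dot\mu)\le\Phi(T_X(\dot X))+\Phi(T_Y(\dot Y))$, which we integrate. Taking $X'=Y'=X$ gives $\Phi(\mu)\le d_\Phi$, a bound which also follows from~\cite{Bhatia03}. Finally, $\|\mu(X,Z)\|_\infty\le R$ confines $Z$ to the compact set $e^{-R}X\preceq Z\preceq I-e^{-R}\bar X$.
\end{proof}

\subsection{Short line segments}

Parameterize the segment $[X,Y]$ by $Z_u=\frac{1-u}2X+\frac{1+u}2Y$, $-1\le u\le1$. Diagonalizing $\hat X$ and $\hat Y$ by a common congruence shows that the eigenvalues of $T_{Z_u}(\dot Z_u)$ are
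\begin{equation}\label{eq:speed}
s_i(u)=\frac{\tau_i}{1+u\tau_i},\qquad \tau_i=\tanh\frac{\mu_i}2,\qquad\text{with}\qquad\int_{-1}^1s_i(u)\,du=\mu_i .
\end{equation}
We write $\ell_\Psi(X,Y)=\int_{-1}^1\|s(u)\|_2\,du$ for the barrier length of the segment.

\begin{lemma}[Length of a short segment]\label{lem:short}
If $\|\mu\|_\infty\le4$, then $\ell_\Psi(X,Y)\le\frac54\|\mu\|_2$, and the $\Phi$-length of $[X,Y]$ is at most $\frac72\Phi(\mu)$.
\end{lemma}
\begin{proof}
Let $\theta=\tanh2\in(0.964,0.965)$. Since $|\tau_i|\le\min(\theta,|\mu_i|/2)$, (N1) bounds the $\Phi$-length by
\[
\int_{-1}^1\frac{\Phi(\mu)}{2(1-\theta|u|)}\,du=\frac{\Phi(\mu)}\theta\log\frac{1+e^4}2\le\frac{\log28}{0.964}\,\Phi(\mu)\le\frac72\,\Phi(\mu).
\]
For the Euclidean norm, we apply Cauchy--Schwarz with the weight $1-\theta^2u^2$, whose reciprocal has integral $4/\theta$. This gives $\ell_\Psi^2\le\frac4\theta\sum_iE(\mu_i)$, where, with $\tau=\tanh(x/2)$,
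\[
E(x)=\int_{-1}^1\frac{\tau^2\big((1-\theta^2)+\theta^2(1-u^2)\big)}{(1+u\tau)^2}\,du
=(1-\theta^2)(\cosh x-1)+\theta^2\Big(2x\coth\frac x2-4\Big).
\]
By the power series of $\cosh$ and the partial fraction expansion of $\coth$,
\[
\frac{E(x)}{x^2}=(1-\theta^2)\sum_{k\ge1}\frac{x^{2k-2}}{(2k)!}+\theta^2\sum_{k\ge1}\frac8{x^2+4\pi^2k^2}.
\]
This is a convex function of $x^2$, so its maximum for $|x|\le4$ is attained at $x=0$ or at $|x|=4$. The corresponding values of $\frac4\theta E(x)/x^2$ are $\frac2\theta-\frac{2\theta}3<1.44$ and $2-\frac\theta2<1.52$. Both are less than $\frac{25}{16}$.
\end{proof}

\section{A flow on pairs of points of the bicone}\label{sec:flow}

\begin{definition}[Descent field]\label{def:field}
Let $c>0$ and $X,Y\in\VPM(n)$. With $H=(L(X,Y)-cI)_+=H_1\oplus H_2$, we define
\[
F_c(X,Y)=(X\bar X)^{1/2}\Big(\bar X^{1/2}H_1\bar X^{1/2}-X^{1/2}H_2X^{1/2}\Big)(X\bar X)^{1/2}\in\Sym(n).
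\]
\end{definition}

The field $F_c$ is locally Lipschitz, because $L$ is smooth and $S\mapsto S_+$ is the Frobenius projection onto the closed convex cone of positive semi-definite matrices. The next lemma is the main estimate. It says that moving $X$ along $F_c$ reduces the part of $\mu$ above the level $c$, with a relative error of order $e^{-c}$ in every symmetric norm.

\begin{lemma}[Large directions are almost tangent]\label{lem:key}
Let $V=F_c(X,Y)$, $p=(\mu-c)_+$ and $\eps=e^{-c}$. Then $\Phi(W_X(V))\le\Phi(p)$. Moreover, for every split basis with $L(X,Y)e_i=\mu_ie_i$,
\[
\big(e_i^\top T_X(V)e_i\big)_{i}=p+a+b,\qquad \Phi(a)\le2\eps\,\Phi(p),\qquad\Phi(b)\le\eps\,\Phi(p),
\]
where $a$ is supported on $\{i:\mu_i>c\}$ and $b$ on $\{i:\mu_i\le c\}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the $e_i$ with $\mu_i>c$, and let $S=\Sigma H$. Since the basis is split, $\Sigma e_i=\sigma_ie_i$ with $\sigma_i=\pm1$. Therefore $Se_i=\sigma_ip_ie_i$, so that $S=\Pi S\Pi$ and $\Phi(S)=\Phi(p)$. By definition $W_X(V)=J^\top SJ$, and the first claim follows from (N2).

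Put $R=KK^\top=I-JJ^\top$. Lemma~\ref{lem:dilation} gives
\begin{equation}\label{eq:diag}
e_i^\top T_X(V)e_i=\sigma_i\,e_i^\top(I-R)\,\Pi S\Pi\,(I-R)e_i .
\end{equation}
We now use that $\hat Y$ lies on the slice:
\[
K^\top e^{L(X,Y)}K=Y+\bar Y=I .
\]
As $\Pi\preceq\eps\,e^{L(X,Y)}$, it follows that $K^\top\Pi K\preceq\eps I$. Hence $\|R\Pi\|_{op}\le\sqrt\eps$, and $C=\Pi R\Pi$ satisfies $0\preceq C\preceq\eps I$.

If $\mu_i>c$, then $\Pi(I-R)e_i=(I-C)e_i$. So~\eqref{eq:diag} equals $p_i+a_i$, with
\[
a_i=-\sigma_i\,e_i^\top\big(CS(I-C)+SC\big)e_i .
\]
If $\mu_i\le c$, then $p_i=0$ and $\Pi(I-R)e_i=-\Pi Re_i$. So~\eqref{eq:diag} equals
\[
b_i=\sigma_i\,e_i^\top(R\Pi)\,S\,(\Pi R)\,e_i .
\]
Set the other entries of $a$ and $b$ to zero. The two bounds follow from (N1)--(N3).
\end{proof}

We now move both endpoints. Cutting the log-spectrum at the levels $\pm c$, we write
\begin{equation}\label{eq:split}
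\mu=p-q+m,\qquad p=(\mu-c)_+,\qquad q=(-\mu-c)_+ ,
\end{equation}
so that $|m|=\min(|\mu|,c)$ and $|\mu|=p+q+|m|$.

\begin{proposition}[Reduction to a bounded log-spectrum]\label{prop:flow}
Let $c>\log3$, $\eps=e^{-c}$ and $X,Y\in\VPM(n)$. The solution of
\begin{equation}\label{eq:ode}
\dot X(t)=F_c(X(t),Y(t)),\qquad\dot Y(t)=F_c(Y(t),X(t)),\qquad (X(0),Y(0))=(X,Y),
\end{equation}
exists for all $t\ge0$ and converges to a pair $X',Y'\in\VPM(n)$ with $\|\mu(X',Y')\|_\infty\le c$. For every symmetric norm, with $p,q,m$ taken at $(X,Y)$ and $N=\Phi(p)+\Phi(q)$,
\[
d^\to_\Phi(X,X')+d^\to_\Phi(Y,Y')\le\frac N{1-3\eps},\qquad\quad
\Phi\big(\mu(X',Y')\big)\le\Phi(m)+\frac{\eps N}{1-3\eps}.
\]
\end{proposition}
\begin{proof}
Since $F_c$ is locally Lipschitz, there is a unique maximal solution. Along it, $\mu,p,q,m$ and $N$ are locally Lipschitz functions of $t$. At almost every $t>0$ they are all differentiable; fix such a time. Let $\mathcal I_\pm=\{i:\pm\mu_i>c\}$. We apply Lemma~\ref{lem:variation}, and then Lemma~\ref{lem:key} to $(X,Y)$ with the basis $(e_i)$ and to $(Y,X)$ with the basis $(f_i)$, suitably reordered. We obtain
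\[
\dot\mu=(q+a'+b')-(p+a+b).
\]
Here $a$ and $a'$ are supported on $\mathcal I_+$ and $\mathcal I_-$ respectively, $b$ vanishes on $\mathcal I_+$, $b'$ vanishes on $\mathcal I_-$, and
\[
\Phi(a)+\Phi(a')\le2\eps N,\qquad\Phi(b)+\Phi(b')\le\eps N .
\]
For $i\notin\mathcal I_+$ the nonnegative function $p_i$ vanishes at $t$, so $\dot p_i=0$. The same holds for $q_i$ when $i\notin\mathcal I_-$. Writing $\mathcal I_0$ for the indices outside $\mathcal I_+\cup\mathcal I_-$, we get
\[
\dot p+p=-a+b'\mathbf 1_{\mathcal I_+},\qquad
\dot q+q=-a'+b\,\mathbf 1_{\mathcal I_-},\qquad
\dot m=(b'-b)\mathbf 1_{\mathcal I_0}.
\]
Thus, almost everywhere,
\begin{equation}\label{eq:rates}
\Phi(\dot p+p)+\Phi(\dot q+q)\le3\eps N,\qquad\Phi(\dot m)\le\eps N .
\end{equation}
Integrating the derivatives of $e^tp$ and $e^tq$ yields $e^tN(t)\le N(0)+3\eps\int_0^te^sN(s)\,ds$. By Gr\"onwall's inequality,
\[
N(t)\le e^{-(1-3\eps)t}N(0).
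\]

By Lemma~\ref{lem:key}, $\Phi(W_X(\dot X))+\Phi(W_Y(\dot Y))\le N(t)$. So the two trajectories have total pushed-forward length at most $N(0)/(1-3\eps)$. By Lemma~\ref{lem:dilation} and Corollary~\ref{cor:lip}, they stay in a compact subset of $\VPM(n)$. They therefore exist for all $t\ge0$ and, having finite length, converge to points $X',Y'\in\VPM(n)$. This proves the first inequality.

Finally, $p(t)$ and $q(t)$ tend to zero, so $\mu(X',Y')=\lim_tm(t)\in[-c,c]^{2n}$. Integrating the second bound in~\eqref{eq:rates} gives the second inequality.
\end{proof}

\section{Inequalities between the log-barrier, Hilbert and AIRM distances}\label{sec:compare}

\subsection{Bounding the log-barrier distance}

\begin{theorem}[Dimension-free bounds]\label{thm:main}
For every $n\ge1$ and all $X,Y\in\VPM(n)$,
\[
\delta(X,Y)\le\dpsi(X,Y)\le2\,\delta(X,Y).
\]
More generally, for every symmetric norm $\Phi$,
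\[
\Phi(\mu(X,Y))\le d_\Phi(X,Y)\le6\,\Phi(\mu(X,Y)).
\]
A single curve from $X$ to $Y$, independent of $\Phi$, satisfies all the upper bounds.
\end{theorem}
\begin{proof}
The lower bounds are in Corollary~\ref{cor:lip}. For the upper bounds, apply Proposition~\ref{prop:flow} with $c=4$, so that $\eps<\frac1{54}$. The curve follows the trajectory from $X$ to $X'$, then the segment $[X',Y']$, and then the trajectory of $Y$ backwards. By Lemma~\ref{lem:short}, the segment has $\Phi$-length at most $\kappa\,\Phi(\mu(X',Y'))$, where $\kappa=\frac72$ in general and $\kappa=\frac54$ for the Euclidean norm. By Lemma~\ref{lem:dilation}, the whole curve has $\Phi$-length at most
\[
\frac N{1-3\eps}+\kappa\Big(\Phi(m)+\frac{\eps N}{1-3\eps}\Big)\le\frac{54+\kappa}{51}\,N+\kappa\,\Phi(m).
\]
In general, $N\le2\Phi(\mu)$ and $\Phi(m)\le\Phi(\mu)$, and $\frac{115}{51}+\frac72<6$.

For the Euclidean norm, $\frac{54+\kappa}{51}=\frac{13}{12}$. The supports of $p$ and $q$ are disjoint, so $N\le\sqrt2\,\|p+q\|_2$. Also $\|p+q\|_2^2+\|m\|_2^2\le\delta^2$, because $|\mu|=p+q+|m|$. Cauchy--Schwarz now bounds the length by
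\[
\frac{13\sqrt2}{12}\,\|p+q\|_2+\frac{15}{12}\,\|m\|_2\le\frac{\sqrt{563}}{12}\,\delta\le2\,\delta .\qedhere
\]
\end{proof}

The curve respects the symmetries of the bicone, which gives the same result for a second standard barrier.

\begin{corollary}[Spectral-norm ball]\label{cor:ball}
Let $d_{\mathrm{ball}}$ be the Riemannian distance of the Hessian of $-\log\det(I-M^\top M)$ on $\{M\in\bbR^{k\times l}:\|M\|_{op}<1\}$, and let $X_M=\frac12\left[\begin{smallmatrix}I&M\\M^\top&I\end{smallmatrix}\right]$. Then
\[
\dairm(X_M,X_{M'})\le d_{\mathrm{ball}}(M,M')\le2\,\dairm(X_M,X_{M'}).
\]
\end{corollary}
\begin{proof}
Let $U=I_k\oplus(-I_l)$. The matrices $X_M$ form the fixed set of the affine involution $j(X)=I-UXU$ of $\VPM(k+l)$. Definition~\ref{def:field} gives $F_c(j(X),j(Y))=-UF_c(X,Y)U$, so $j$ maps solutions of the differential equation~\eqref{eq:ode} to solutions. By uniqueness, trajectories starting from a pair in the fixed set stay in it. This set is convex and closed in the bicone, so it contains the whole curve of Theorem~\ref{thm:main}.

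On the fixed set, $\Psi(X_M)=-2\log\det(I-M^\top M)$ up to an additive constant, and $\delta=\sqrt2\,\dairm$. Dividing the bounds of Theorem~\ref{thm:main} by $\sqrt2$ gives the claim.
\end{proof}

\subsection{The tight bound at large distances}

Letting the level $c$ depend on the pair gives the exact leading term. Define
\[
D=\|\mu_+\|_2+\|\mu_-\|_2,\qquad\nu=\|\min(|\mu|,1)\|_2 .
\]
Both are symmetric in $X$ and $Y$, and $\nu\le\delta\le D\le\sqrt2\,\delta$. Lemma~\ref{lem:signs} also gives $D\le\sqrt r\,\dH$ and $\nu\le\sqrt{2r}$.

\begin{theorem}[Asymptotically tight upper bound]\label{thm:sharp}
For all $X,Y\in\VPM(n)$,
\[
\dpsi(X,Y)\le\|\mu_+\|_2+\|\mu_-\|_2+60\,\|\min(|\mu|,1)\|_2 .
\]
For every fixed $n\ge1$, as $(X,Y)$ ranges over all pairs,
\[
\liminf_{\delta\to\infty}\frac{\dpsi}{\delta}=1,\qquad\limsup_{\delta\to\infty}\frac{\dpsi}{\delta}=\sqrt2 .
\]
\end{theorem}
\begin{proof}
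We use a penalization argument in the manner of Ekeland~\cite{Ekeland}. Define a $C^1$ function by $\chi(x)=x$ for $0\le x\le20$ and $\chi(x)=60-40\sqrt{20/x}$ for $x\ge20$. On pairs of points, let
\[
g=D+\nu\,\chi(D/\nu),
\]
with $g=0$ on the diagonal. Then $0\le g\le\min(2D,\,D+60\nu)$, and $g$ is continuous. When $x=D/\nu>20$,
\begin{equation}\label{eq:partials}
\frac{\partial g}{\partial D}=1+\Big(\frac{20}x\Big)^{3/2}\in[1,2],\qquad
\frac{\partial g}{\partial\nu}=60-60\sqrt{\frac{20}x}\in[0,60].
\end{equation}
By Corollary~\ref{cor:lip}, the continuous function
\[
G(A,B)=\dpsi(X,A)+g(A,B)+\dpsi(B,Y)
\]
attains its minimum at some pair $(A,B)$. We claim that $D\le20\nu$ at this pair. Granting the claim, Theorem~\ref{thm:main} gives $g(A,B)=2D(A,B)\ge\dpsi(A,B)$. Hence $\dpsi(X,Y)\le G(A,B)\le G(X,Y)=g(X,Y)$, which implies the stated inequality.

To prove the claim, evaluate $\mu,D,\nu$ at $(A,B)$ and suppose that $x=D/\nu>20$. By symmetry we may assume $\|\mu_+\|_2\ge D/2$. Set $c=2\log x>1$, $\eps=x^{-2}$ and $p=(\mu-c)_+$. Then
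\[
\frac{\|\mu_+-p\|_2}{\|\mu_+\|_2}\le\frac{c\,\nu}{D/2}=\frac{2c}x<1 .
\]
So $p\ne0$, and the angle $\vartheta\in[0,\pi/2]$ between $p$ and $\mu_+$ satisfies $\sin\vartheta\le2c/x$. In particular $\cos\vartheta\ge1-4c^2/x^2$.

Move $A$ to $A_t=A+tF_c(A,B)$, for small $t>0$. Lemmas~\ref{lem:dilation}, \ref{lem:variation} and~\ref{lem:key} give
\[
\dpsi(A,A_t)\le t\|p\|_2+o(t),\qquad\mu(A_t,B)=\mu-t(p+a+b)+o(t).
\]
The quantities $\|\mu_+\|_2$, $\|\mu_-\|_2$ and $\nu$ are $1$-Lipschitz in $\mu$. The displacement $-tp$ lowers $\|\mu_+\|_2$ by $t\|p\|_2\cos\vartheta+o(t)$, and $\|a+b\|_2\le3\eps\|p\|_2$. The displacement $-t(p+a)$ only affects entries larger than $c>1$, so it changes neither $\|\mu_-\|_2$ nor $\nu$. Since $\|b\|_2\le\eps\|p\|_2$, we obtain
\[
D(A_t,B)\le D-t\|p\|_2\Big(1-\frac{4c^2}{x^2}-4\eps\Big)+o(t),\qquad
\nu(A_t,B)\le\nu+t\eps\|p\|_2+o(t).
\]
Together with~\eqref{eq:partials}, this yields
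\[
G(A_t,B)-G(A,B)\le\frac{t\|p\|_2}{x^2}\Big(32\log^2x+68-20^{3/2}\sqrt x\Big)+o(t).
\]
For $x\ge20$ we have $32\log^2x\le512e^{-2}\sqrt x<70\sqrt x$ and $68<16\sqrt x$, whereas $20^{3/2}>89$. The bracket is negative, which contradicts minimality. The claim follows.

We turn to the limits. We now have $\delta\le\dpsi\le\sqrt2\,\delta+60\sqrt{2n}$, so it suffices to give examples. For $X=sI$ and $Y=\frac12I$ with $s\to0$,
\[
\sqrt n\log\frac1{2s}\le\delta\le\dpsi\le\dairmp=\sqrt n\log\frac{1-s}s,
\]
and $\dpsi/\delta\to1$. Next, let $\varphi$ be a primitive of $1/\min(z,1-z)$ on $(0,1)$. In an eigenbasis of $Z$, the derivative of $\tr\varphi(Z)$ in a direction $V=(v_{ij})$ is $\sum_i\varphi'(z_i)v_{ii}$, which is at most $\sqrt n\,\|T_Z(V)\|_F$ in absolute value. For $X=sI$ and $Y=(1-s)I$ with $s<\frac12$, this gives
\[
\dpsi\ge2\sqrt n\log\frac1{2s},\qquad\text{while}\qquad\delta=\sqrt{2n}\log\frac{1-s}s .
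\]
So $\dpsi/\delta\to\sqrt2$ as $s\to0$.
\end{proof}

\subsection{Bounds with the Hilbert distance}

The Hilbert distance is the first entry of the nonincreasing vector
\[
h=(h_1,\dots,h_n),\qquad h_k=\mu^\downarrow_k-\mu^\downarrow_{2n+1-k}.
\]
This vector is the \emph{spectral spread} of $L(X,Y)$, a notion due to Knyazev and Argentati~\cite{KA} and studied in~\cite{MSZ}. By Lemma~\ref{lem:signs}, $h_k=(\mu_+)_k^\downarrow+(\mu_-)_k^\downarrow$, and $h_k=0$ for $k>r$. Consequently
\begin{equation}\label{eq:h}
\delta\le\|h\|_2\le\sqrt2\,\delta,\qquad\dH\le\|h\|_2\le\sqrt r\,\dH .
\end{equation}

\begin{corollary}[Dimension-free bounds with the spectral spread]\label{cor:spread}
On $\VPM(n)$,
\[
\dairmr\le\|h\|_2\le\sqrt2\,\dairmp,\qquad\qquad\frac1{\sqrt2}\,\|h\|_2\le\dpsi\le2\,\|h\|_2 .
\]
\end{corollary}
\begin{proof}
The first three inequalities follow from $\dairmr\le\delta$, \eqref{eq:chain} and~\eqref{eq:h}. The last follows from Theorem~\ref{thm:main} and~\eqref{eq:h}.
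\end{proof}

By~\eqref{eq:h}, the first three inequalities imply their counterparts in~\eqref{eq:KN} with the same constants. The next proposition refines the fourth bound of~\eqref{eq:KN} with its exact constant, and measures what line segments can achieve. Put $w_k=\sqrt k-\sqrt{k-1}$ and $\omega_n=\|(w_1,\dots,w_n)\|_2$, so that $\omega_n^2=\frac14\log n+O(1)$.

\begin{proposition}[Barrier length of line segments]\label{prop:segments}
We have $\dpsi\le\ell_\Psi\le\sum_kw_kh_k\le\sqrt r\,\dH$, and
\[
\omega_n\le\sup_{X\ne Y}\frac{\ell_\Psi(X,Y)}{\dpsi(X,Y)}\le\sqrt2\,\omega_n .
\]
\end{proposition}
\begin{proof}
If $x_1\ge\dots\ge x_n\ge x_{n+1}=0$, then $x=\sum_k(x_k-x_{k+1})\mathbf 1_{\{1,\dots,k\}}$, and so $\|x\|_2\le\sum_kw_kx_k$. In~\eqref{eq:speed}, $s_i(u)$ is an increasing function of $\mu_i$ and has the same sign. Apply the preceding inequality to the positive and negative parts of $s(u)$ and integrate. This gives $\ell_\Psi\le\sum_kw_kh_k$. The sum is at most $\sqrt r\,h_1$, and also at most $\omega_n\|h\|_2\le\sqrt2\,\omega_n\dpsi$.

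For the lower bound, take $X=\frac12\diag(e^{-Rw_1},\dots,e^{-Rw_n})$ and $Y=\frac12I$, with $n$ fixed and $R\to\infty$. Then $\alpha_k=Rw_k$ and $\dpsi\le\dairmp=R\omega_n+O(1)$. Put $\alpha_{n+1}=0$. For each $k$, the speed of $X+t(Y-X)$ is at least $\sqrt k\,\frac d{dt}\log(1+t(e^{\alpha_k}-1))$. Using this bound for $e^{-\alpha_k}\le t\le e^{-\alpha_{k+1}}$, we get
\[
\ell_\Psi\ge\sum_{k=1}^n\sqrt k\,(\alpha_k-\alpha_{k+1}-\log2)=R\,\omega_n^2-O(1).\qedhere
\]
\end{proof}

A chord of the bicone is itself an affine slice of $\PD(2n)$, and its intrinsic barrier distance is $\ell_\Psi$. Hence no dimension-free bound like Theorem~\ref{thm:main} holds for arbitrary slices of the SPD cone.

\subsection{Bounds with the pushed-forward AIRM distance}

\begin{proposition}[Tight upper bound for each $\xi$]\label{prop:kyfan}
For every symmetric norm, $\Phi(\mu)\le\Phi(\xi)$. In particular, for $n\ge2$,
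\[
\dH\le|\xi|_1^\downarrow+|\xi|_2^\downarrow\le\sqrt2\,\dairmp .
\]
Among pairs with any prescribed $\xi$, the suprema of $\Phi(\mu)$ and of $\dH$ are $\Phi(\xi)$ and $|\xi|_1^\downarrow+|\xi|_2^\downarrow$.
\end{proposition}
\begin{proof}
The first claim combines Corollary~\ref{cor:lip} and Lemma~\ref{lem:dilation}. For the second, take for $\Phi$ the sum of the two largest absolute values. For tightness, let $X=\iota(\diag(t_i))$ and $Y=\iota(\diag(t_ie^{\xi_i}))$. The $i$-th coordinate contributes two entries to $\mu$. They tend to $(\xi_i,0)$ as $t_i\to0$ and to $(0,-\xi_i)$ as $t_i\to\infty$. So, up to order, $\mu$ can approach $(\pm\xi_1,\dots,\pm\xi_n,0,\dots,0)$ with any choice of signs.
\end{proof}

As recalled in \S\ref{sec:bicone}, no multiple of $\dH$ bounds $\dairmp$ when $n\ge2$. We show that one bounded step accounts for the whole failure. For $c>0$, define
\[
\Delta_c(X,Y)=\inf\big\{\dairmp(X,X')+\dairmp(Y',Y)\ :\ \|\mu(X',Y')\|_\infty\le c\big\}.
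\]
The step from $X'$ to $Y'$, which is not counted, has Hilbert length at most $2c$.

\begin{theorem}[Converse bound up to one bounded step]\label{thm:converse}
For $c>\log3$ and all $X,Y\in\VPM(n)$,
\[
\big\|(|\mu|-c)_+\big\|_2\le\Delta_c\le\frac{\sqrt2}{1-3e^{-c}}\,\big\|(|\mu|-c)_+\big\|_2,
\qquad
\frac{\dH-2c}{\sqrt2}\le\Delta_c\le\frac{\sqrt r}{1-3e^{-c}}\,\dH .
\]
\end{theorem}
\begin{proof}
In the notation~\eqref{eq:split}, $(|\mu|-c)_+=p+q$, and $\|p+q\|_2$ is the distance from $\mu$ to the cube $[-c,c]^{2n}$. Corollary~\ref{cor:lip} and $\dpsi\le\dairmp$ therefore give $\|p+q\|_2\le\Delta_c$. Moreover $\dH-2c\le\|p\|_\infty+\|q\|_\infty\le\sqrt2\,\|p+q\|_2$. The upper bounds follow from Proposition~\ref{prop:flow}, since $\|p\|_2+\|q\|_2$ is at most $\sqrt2\,\|p+q\|_2$ and at most $D\le\sqrt r\,\dH$.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
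Upper bound on & From~\cite{KN26} & This paper\\
\hline
$\dpsi/\delta$ & $\sqrt{2n}$ & $2$\\
$\limsup_{\delta\to\infty}\dpsi/\delta$ & $\sqrt{2n}$ & $\sqrt2$ (tight for every $n$)\\
$\dpsi$, by spreads & $\sqrt n\,h_1$ & $\min\big(2\|h\|_2,\ \sum_kw_kh_k\big)$\\
$\dairmr$ & $\sqrt n\,h_1$ & $\|h\|_2$\\
$\dH$ & $\sqrt2\,\|\xi\|_2$ & $|\xi|_1^\downarrow+|\xi|_2^\downarrow$ (tight for every $\xi$)\\
$\dairmp$, by $\dH$ & no linear bound & $\Delta_c\le\sqrt r\,\dH/(1-3e^{-c})$
\end{tabular}
\caption{Earlier and new bounds. Here $h_1=\dH$ and $r=\rank(Y-X)$.}\label{tab:summary}
\end{table}

\section{Summary and discussion}\label{sec:concl}

We have shown that the hat embedding of James' bicone distorts the log-barrier distance by a factor of at most $2$ in every dimension. Two generalized eigenvalue problems of size $n$, the same ones that give the Hilbert distance, therefore determine $\dpsi$ within this factor. No geodesic equation has to be solved. The same holds for the spectral-norm ball and, with the factor $6$, for all the Finsler distances $d_\Phi$ on the bicone. Table~\ref{tab:summary} compares the bounds with the earlier ones.

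The factor $\sqrt2$ is exact at large distances, but we have not determined the best constant valid at all distances and in all dimensions. Our proofs place it between $\sqrt2$ and $\sqrt{563}/12<1.98$. The constants $6$ and $60$ have not been optimized. Since a point of the bicone describes a measurement with two outcomes, a natural next question is how the distortion behaves on the sets $\{X_1+\dots+X_k=I,\ X_j\succ0\}$ of measurements with $k$ outcomes.

\appendix
\section{Notations}\label{sec:notations}

\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\
\hline
$\bar X$, $\hat X$ & $I-X$ and $X\oplus(I-X)$\\
$L(X,Y)$, $\mu=(\alpha,\beta)$ & $\log(\hat X^{-1/2}\hat Y\hat X^{-1/2})$ and its eigenvalues\\
$\xi$ & Logarithms of the eigenvalues of $(\iota^{-1}(X))^{-1}\iota^{-1}(Y)$\\
$\delta$, $D$, $\nu$ & $\|\mu\|_2$, \ $\|\mu_+\|_2+\|\mu_-\|_2$, \ $\|\min(|\mu|,1)\|_2$\\
$h$, $r$ & Spectral spread of $L(X,Y)$, rank of $Y-X$\\
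$p$, $q$, $m$ & Excess of $\mu$ above $c$, excess below $-c$, and $\mu$ clipped to $[-c,c]$\\
$T_X(V)$, $W_X(V)$ & Tangent vector normalized for the barrier and pushed-forward metrics\\
$d_\Phi$, $d^\to_\Phi$ & Corresponding Finsler distances for a symmetric norm $\Phi$\\
$\ell_\Psi$ & Barrier length of a line segment\\
$F_c$, $\Delta_c$ & Descent field, pushed-forward cost with one bounded step omitted
\end{tabular}
\end{center}

\end{document}
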